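# Exact Fisher-Memory Ceilings for Recurrent Systems Similar to a Contraction

Claude

*Autonomous unpublished manuscript*

### Delay-line optimality, universally hard inputs, and scheduled and nonlinear dynamics

## Abstract

Non-normal dynamics can move the Fisher memory of a noisy recurrent system into one write direction. We determine how much can be moved. Consider an $N$-dimensional linear carrier with isotropic Gaussian loop noise, of the form $W=SVS^{-1}$ with $\operatorname{cond}(S)\le c$ and $\|V\|\le g\le1$. At every horizon $n$, one delay line simultaneously maximizes all eigenvalues of the temporal Fisher matrix of a scalar input. For $g=1$ and $r=\min(n,N)$, the largest total memory is exactly $\sum_{j=0}^{r-1}c^2/(c^2+j)$. For contractions this is the harmonic number $H_r$, where earlier bounds allowed $N$ at long horizons. If $V$ is orthogonal, the exact maximum is $rc^2/(c^2+r-1)$.

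The obstruction can be chosen before the carrier. Every $k$-dimensional space of input sequences contains a unit sequence about which no fixed contraction, of any dimension, retains Fisher information above $1/k$.

For prescribed time-varying contractions, the supremum of the time-averaged memory is $1+\ln N$. For continuously differentiable 1-Lipschitz dynamics in a stationary state, the eigenvalue bounds persist at zero input, and any $d$ readout features carry total linear Fisher information at most $H_d$.

## 1. Introduction

A recurrent state receives fresh noise at every step. To remember an old input, the dynamics must amplify it or discard some of the noise that competes with it. We ask what these two mechanisms can achieve when amplification is limited.

Ganguli, Huh and Sompolinsky [2] showed that total Fisher memory equals one for normal carriers and never exceeds $N$. Lee [1] developed the finite-horizon version, in which the total in direction $v$ is $v^\top M_nv$ and $\operatorname{tr}M_n=N$. For $W=SQS^{-1}$, with $Q$ orthogonal and $\operatorname{cond}(S)\le c$, the results of [1] give $\lambda_{\max}(M_n)\le\min(N,c^4)$. Its random carriers reach about $4.3$ at $N=32$ and $c=10$. The best possible value is left undetermined.

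The gap is wide even without amplification. For $\|W\|\le1$, the strongest earlier estimate known to us combines two bounds from [2] and gives $\min(N,H_n)$, where $H_n=\sum_{j=1}^n1/j$. At long horizons this is $N$, whereas a delay line achieves only $H_N\approx\ln N$. A delay line forgets everything after $N$ steps, so feedback might be expected to do better. It does not.

We make three contributions:

- **Exact ceilings.** We find the largest possible value of every temporal Fisher eigenvalue for fixed linear carriers similar to a contraction with a given condition number. We also find the largest total memory in the orthogonal family of [1]. Both results hold in every dimension and at every horizon.
- **Universally hard inputs.** In every subspace of input sequences, one sequence obeys the $g=1$ ceiling for all of these carriers at once.
- **Scheduled and nonlinear dynamics.** We determine the time-averaged ceiling for schedules that are non-expansive in one fixed quadratic norm. We also transfer the eigenvalue bounds, at zero input, to stationary smooth nonlinear systems that are non-expansive in such a norm.

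The main idea is to count Fisher eigenvalues above a threshold as the positive eigenvalues of a matrix ergodic sum. A maximal ergodic argument bounds that count independently of the horizon. All proofs are in Appendix A.

## 2. Finite-horizon setting

The carrier is
$$
x_{t+1}=Wx_t+Bs_t+z_t,\qquad x_0=0,
$$
with independent $z_t\sim\mathcal N(0,I_N)$. The real $N\times m$ matrix $B$ has orthonormal columns. Unless stated otherwise, $m=1$ and $B=v$ is a unit vector. Put
$$
C_n=\sum_{j<n}W^j(W^j)^\top,\qquad L_n=[B,WB,\dots,W^{n-1}B],\qquad P_n=L_nL_n^\top .
$$
The *temporal* and *spatial* Fisher matrices are
$$
\mathcal I_n=L_n^\top C_n^{-1}L_n,\qquad M_n=\sum_{j<n}(W^j)^\top C_n^{-1}W^j .
$$
The first is the Fisher information in $x_n$ about the input sequence, indexed by lag. Its diagonal is the Fisher memory curve, and its trace is $\operatorname{tr}(B^\top M_nB)$.

Eigenvalues are listed in decreasing order. We write $\mu_k$ for those of $\mathcal I_n$, padded with zeros. The nonzero ones are also eigenvalues of $C_n^{-1/2}P_nC_n^{-1/2}$. Since $P_n\preceq C_n$, they lie in $(0,1]$, and there are at most $\min(mn,N)$ of them. Throughout, $r=\min(n,N)$.

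**Definition (conditioned contractions).** For $c\ge1$ and $0<g\le1$, let $\mathcal D_N(c,g)$ be the set of real $N\times N$ matrices
$$
W=SVS^{-1},\qquad \|S\|\,\|S^{-1}\|\le c,\qquad \|V\|\le g,
$$
where $S,V$ are real and the norms are spectral.

Thus $\mathcal D_N(1,1)$ is the set of contractions. The family $SQS^{-1}$ of [1] lies in $\mathcal D_N(c,1)$, and every power-bounded matrix lies in this class for some $c$. Define
$$
\beta_k(c,g)=\frac{c^2}{c^2+\sum_{l=1}^{k-1}g^{-2l}} .
$$
In particular, $\beta_k(1,1)=1/k$.

## 3. Exact spectral ceilings

### Classical ingredients

*Maximal ergodic inequalities.* Lemma A.1 is a matrix form of Hopf's maximal lemma. Its proof follows Garsia [11], with the pointwise maximum replaced by a variational problem in the spirit of Yeadon [12]. We claim no novelty for this method. Yeadon's inequality in its usual form [13, Lemma 1.2] compares $P_n$ with $nI$. We must compare $P_n$ with $C_n$, which can be much smaller, so we prove the signed form that we need.

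*Topology and function theory.* Section 5 uses three standard theorems.

- **Borsuk–Ulam.** A continuous odd map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ has a zero.
- **Fejér–Riesz.** A strictly positive trigonometric polynomial of degree below $k$ equals $|h|^2$ on the unit circle for a unique polynomial $h$ of degree below $k$ with $h(0)>0$ and no zeros in the closed disc.
- **Von Neumann's inequality, vector form** [17]. If $\|V\|\le1$ and the rational functions $\psi_i$ have no poles in the closed disc, then $\sum_i\|\psi_i(V)u\|^2\le\|u\|^2\max_{|z|=1}\sum_i|\psi_i(z)|^2$.

### 3.1 The temporal spectrum

**Theorem 3.1 (delay-line optimality).** For every $W\in\mathcal D_N(c,g)$, unit $v$, horizon $n$ and index $k$,
$$
\boxed{\mu_k\le\beta_k(c,g).}
$$
Equality holds simultaneously for all $k\le r$ when $W$ is the delay line with successive weights $cg,g,\dots,g$ and $v=e_1$.

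The lag-wise bound of [2] implies that the $k$th *diagonal entry* of $\mathcal I_n$ is at most $\beta_k$. That estimate does not involve $N$, and its sum diverges with the horizon when $g=1$. Theorem 3.1 places the same numbers on the *eigenvalues*, of which at most $N$ are nonzero.

**Corollary 3.2 (capacities).** At every horizon,
$$
\boxed{\max_{W\in\mathcal D_N(c,g)}\lambda_{\max}(M_n)=\sum_{k=1}^{r}\beta_k(c,g),\qquad
\max_{\|W\|\le1}\lambda_{\max}(M_n)=H_r.}
$$
For independent inputs $s_t\sim\mathcal N(0,\sigma^2)$, the same delay line maximizes over $\mathcal D_N(c,g)$ both the input–state mutual information and the reconstruction capacity.

Here reconstruction capacity [5, 6] is the sum over lags of the best squared correlation between an input and a linear readout. The two quantities equal
$$
\tfrac12\sum_k\ln(1+\sigma^2\mu_k)
\qquad\text{and}\qquad
\sigma^2\operatorname{tr}\big[(C_n+\sigma^2P_n)^{-1}P_n\big]=\sum_k\frac{\sigma^2\mu_k}{1+\sigma^2\mu_k}.
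$$
Both increase with each $\mu_k$, as does the total memory. The corollary therefore follows from the theorem. For stable $W$, the bounds pass to the stationary limit because $P_n$ and $C_n$ converge.

### 3.2 The spatial spectrum

**Theorem 3.3 (several write directions).** For $W\in\mathcal D_N(c,1)$, every horizon and $1\le m\le N$,
$$
\boxed{\sum_{i=1}^m\lambda_i(M_n)\le m+\sum_{j=1}^{N-m}\frac{mc^2}{mc^2+j}.}
$$
For each $m$, equality is attained whenever $n\ge N$.

When $c=1$, the unit-weight delay line attains all these bounds together. The spectrum of $M_n$ for any contraction is therefore majorized by
$$
\big(H_N,\;H_N-H_1,\;\dots,\;H_N-H_{N-1}\big).
$$
In particular, every write direction of a contraction has total memory between $1/N$ and $H_N$.

### 3.3 The two-sided power-bounded family

**Theorem 3.4 (conditioned normal carriers).** Let $W=SVS^{-1}$, with $\operatorname{cond}(S)\le c$ and $V$ real normal of any spectral radius. Then
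$$
\boxed{\lambda_{\max}(M_n)\le\frac{rc^2}{c^2+r-1}.}
$$
For every $n$, $N$ and $c$, equality is attained with $V$ orthogonal.

At $r=2$ the ceiling is $2c^2/(c^2+1)$. This is the limiting value of the elliptic example in [1, §3.5], whose parameter is the square of our $c$. That example is therefore asymptotically optimal in dimension two.

## 4. Comparison with random carriers

The table compares the census medians of [1, §4] with the exact maxima at $N=32$ and $n=2048$. The last two columns evaluate the formulas above.

| $c$ | Census median [1] | Maximum, $V$ orthogonal | Maximum, $V$ a contraction |
|---|---|---|---|
| 1 | 1.00 | 1.00 | 4.06 |
| 2 | 1.83 | 3.66 | 9.25 |
| 5 | 3.14 | 14.29 | 20.89 |
| 10 | 4.31 | 24.43 | 27.88 |

**Interpretation.** Suppose $n\ge N$. At fixed $c$, the orthogonal ceiling tends to $c^2$ as $N$ grows. Allowing dissipation raises it to $(1+o(1))\,c^2\ln N$.

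If instead $c^2/N\to\kappa\in(0,\infty)$, the attainable fractions of the trace budget tend to $\kappa/(1+\kappa)$ and $\kappa\ln(1+1/\kappa)$, respectively. In either family, memory proportional to $N$ requires a condition number of order at least $\sqrt N$.

## 5. Universally hard inputs

Theorem 3.1 and the min–max principle give a poorly remembered sequence in every $k$-dimensional space of inputs. That sequence depends on the carrier. The next theorem reverses the quantifiers.

**Theorem 5.1 (one input for all carriers).** Every $k$-dimensional subspace $\mathcal Y\subseteq\mathbb R^n$, $k\ge1$, contains a unit vector $y$ such that
$$
\boxed{y^\top\mathcal I_n\,y\le\frac{c^2}{c^2+k-1}}
$$
for all $N$, all $c\ge1$, all $W\in\mathcal D_N(c,1)$ and all unit $v$. The constant is optimal when $\mathcal Y$ is spanned by the $k$ most recent lags.

For example, take the zero-sum sequences of length three. The proof produces $y\propto(\sqrt3-2,\;1-\sqrt3,\;1)$, listed from the newest input to the oldest. No contraction retains more than half of the information in this sequence.

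In general, with equal priors, no contraction followed by any decoder distinguishes the inputs $ay$ and $-ay$ with accuracy above $\Phi(|a|/\sqrt k)$. Here $\Phi$ is the standard normal distribution function; see [1, Proposition A.11].

## 6. Scheduled dynamics

Now let $x_{t+1}=W_tx_t+v_ts_t+z_t$ and $x_0=0$. The matrices $W_t$ and unit vectors $v_t$ are prescribed in advance. Starting from $C_0=P_0=0$, define
$$
C_{t+1}=W_tC_tW_t^\top+I,\qquad P_{t+1}=W_tP_tW_t^\top+v_tv_t^\top .
$$
The total Fisher memory at time $t\ge1$ is $J_t=\operatorname{tr}(C_t^{-1}P_t)$.

**Theorem 6.1 (time-averaged memory).** Suppose $\|S^{-1}W_tS\|\le1$ for all $t$, for one fixed $S$ with $\operatorname{cond}(S)\le c$. Then
$$
\boxed{\frac1n\sum_{t=1}^nJ_t\le1+c^2\ln\Big(1+\frac{N-1}{c^2}\Big).}
$$
The right side is the supremum over all $n$ and all such schedules.

The supremum is approached by a delay line that integrates for many steps between shifts. For contractions it is $1+\ln N$, which exceeds $H_N$ by less than $0.43$. Much more is possible at a single designated time.

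**Theorem 6.2 (designated readout time).** If $\|W_t\|\le1$ for all $t$ and $2\le N\le n$, then
$$
\boxed{J_n\le N-(N-1)\,n^{-1/(N-1)}.}
$$
Equality is attained whenever $n=a^{N-1}$ for an integer $a\ge2$.

Time invariance is thus essential in Theorem 3.1. Already at $N=2$ and $n=3$, a schedule reaches $5/3>H_2$.

## 7. Nonlinear dynamics

Consider $x_{t+1}=F(x_t)+vs_t+z_t$, with $F$ continuously differentiable. We make two assumptions.

1. There is a fixed $S$ with $\operatorname{cond}(S)\le c$ and $\|S^{-1}DF(x)S\|\le g\le1$ for all $x$.
2. The chain with zero input has an invariant probability law $\pi$, and $x_0\sim\pi$ independently of the noise.

These cover the stationary regime of $F(x)=\tanh(Wx+b)$ with $\|W\|\le1$, taking $c=g=1$.

Let $\mathcal I_n^F$ be the Fisher matrix of $x_n$ with respect to the input sequence, evaluated at zero input. Its rank need not be bounded by $N$. For features $\varphi\in L^2(\pi;\mathbb R^d)$ with covariance $\Sigma\succ0$, the *linear Fisher matrix* is $L^\top\Sigma^{-1}L$. Here $L$ is the Jacobian of $\mathbb E\varphi(x_n)$ with respect to the inputs at zero.

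**Theorem 7.1 (linear domination).** Under these assumptions there are $N'\le n^2+1$, a carrier $W'\in\mathcal D_{N'}(c,g)$ and a unit $v'$ such that $\mathcal I_n^F\preceq\mathcal I_n(W',v')$. Consequently,
$$
\boxed{\lambda_k(\mathcal I_n^F)\le\beta_k(c,g),\qquad
\operatorname{tr}(L^\top\Sigma^{-1}L)\le\sum_{k=1}^{\min(n,d)}\beta_k(c,g).}
$$
The vector of Theorem 5.1 also satisfies its bound for $\mathcal I_n^F$.

A sufficiently long linear delay line attains these bounds for $k\le n$, with its first $d$ coordinates as features. Under these assumptions, neither nonlinearity nor additional hidden units improve on a $d$-site delay line read through $d$ features.

## 8. Limitations and open problems

The loop noise is Gaussian, white and isotropic, and it enters every coordinate. The noise-free store of [1, §5] is outside this model.

Our parameter $c$ bounds the transient gain $\sup_j\|W^j\|$ but can be much larger than it. We claim no sharpness under a constraint on transient gain alone. We also do not classify the maximizers.

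Schedules in §6 cannot depend on the state or the input. Theorem 7.1 is local at zero input and requires stationarity. For $g=1$, it leaves open whether the full trace $\operatorname{tr}\mathcal I_n^F$ is bounded in terms of $N$ and $c$ alone.

## 9. Related work

**Fisher memory.** The closest result is the delay-line bound of Ganguli, Huh and Sompolinsky [2]: the information at lag $j$ is at most $\big(\sum_{l\le j}\|W^lv\|^{-2}\big)^{-1}$. They also computed the memory curves of delay lines. Their bound already gives the total in Corollary 3.2 when $n\le N$. It does not give the eigenvalue bounds, or the total when $n>N$.

Lee [1] supplies the finite-horizon formulation and the conditioned family. Orhan and Pitkow [4] study amplifying chains. Kerg et al. [3] report that adding self-connections to a chain can increase its total memory. By Corollary 3.2, such a modification of the extremal line can help only by leaving $\mathcal D_N(c,g)$. Tiňo [7] and Kang, Shirasaka and Suzuki [8] optimize the write direction for a given carrier.

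**Other memory objectives.** Jaeger [6] bounds reconstruction capacity by $N$. White, Lee and Sompolinsky [5] compute its noisy version for shift registers and scaled orthogonal networks. Corollary 3.2 shows that the shift register is optimal among all linear networks with the same norm bound $g\le1$. The "harmonic memory" of Haruna and Nakajima [10] is a lower bound on the reconstruction curve and is unrelated to $H_N$. Qian and Pehlevan [9] study trade-offs between weights, activity and noise in the recall of one stimulus.

**Methods.** The semidefinite program in Lemma A.1 is that of optimal quantum hypothesis testing [14]. Using a low-rank source term to control the eigenvalues of a Lyapunov solution is a standard idea; see Penzl [15]. Fisher and Micchelli [16] combined Borsuk's theorem with Blaschke products to compute widths of analytic function classes. Our proof of Theorem 5.1 follows that tradition, with an odd map built from spectral factors.

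## Conclusion

Among fixed linear carriers similar to a contraction with a given condition number, one delay line maximizes the whole temporal Fisher spectrum. Without amplification, a write direction can receive at most $H_N$ of the $N$ available units. Schedules raise the time-averaged ceiling only to $1+\ln N$. Smooth non-expansive nonlinear dynamics obey the same eigenvalue bounds at stationarity and zero input.

## Appendix A. Proofs

Scale $S$ so that $\|S\|=1$. Then $A=S^{-1}S^{-\top}$ satisfies $I\preceq A\preceq c^2I$. We write $X^+$ for the positive part of a symmetric matrix. The *shift* sends $e_i$ to $e_{i+1}$ for $i<N$, and $e_N$ to zero.

### A.1 Threshold counting and a maximal lemma

Fix $0<\mu<1$ and put
$$
Y=S^{-1}(BB^\top-\mu I)S^{-\top},\qquad X_j=S^{-1}(P_j-\mu C_j)S^{-\top}.
$$
Then
$$
X_0=0,\qquad X_j=Y+VX_{j-1}V^\top. \tag{1}
$$
By Sylvester's law of inertia, $X_n$ has exactly $\#\{k:\mu_k>\mu\}$ positive eigenvalues.

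Let $b=c^2(1-\mu)+\mu$. The bounds on $A$, together with $BB^\top\preceq I$, give
$$
Y+\mu I\preceq S^{-1}BB^\top S^{-\top},\qquad Y+\mu I\preceq bI. \tag{2}
$$
So $Y+\mu I$ has at most $m$ positive eigenvalues, each at most $b$. Hence
$$
\operatorname{tr}(EY)\le mb-\mu\operatorname{tr}E\qquad\text{whenever }0\preceq E\preceq I. \tag{3}
$$

**Lemma A.1.** Suppose (1) holds with $\|V\|\le g\le1$. There are symmetric matrices $Z$ and $E$ such that $Z\succeq X_j$ for $0\le j\le n$, $0\preceq E\preceq I$, and
$$
\operatorname{tr}E\ge\operatorname{rank}Z,\qquad \operatorname{tr}(EY)\ge(1-g^2)\operatorname{tr}Z .
$$

*Proof.* Consider the dual semidefinite programs
$$
\min\{\operatorname{tr}Z: Z\succeq X_j,\ 0\le j\le n\},\qquad
\max\Big\{\sum_{j=0}^n\operatorname{tr}(E_jX_j):E_j\succeq0,\ \sum_{j=0}^nE_j=I\Big\}.
$$
Both are strictly feasible, so their optima are attained and equal. At an optimal pair, the nonnegative numbers $\operatorname{tr}[E_j(Z-X_j)]$ sum to zero.

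Since $X_0=0$, we have $Z\succeq0$ and $E_0Z=0$. Thus $E=I-E_0$ acts as the identity on the range of $Z$, which gives $\operatorname{tr}E\ge\operatorname{rank}Z$.

For $j\ge1$, (1) gives $X_j\preceq Y+VZV^\top$. Therefore
$$
\operatorname{tr}Z=\sum_{j\ge1}\operatorname{tr}(E_jX_j)\le\operatorname{tr}(EY)+\operatorname{tr}(EVZV^\top)\le\operatorname{tr}(EY)+g^2\operatorname{tr}Z.\qquad\square
$$

Now suppose $0<\mu<\mu_k$. Then $X_n$ has at least $k$ positive eigenvalues, so $\operatorname{rank}Z\ge k$. The lemma and (3) give
$$
k\mu+(1-g^2)\operatorname{tr}Z\le m\big(c^2(1-\mu)+\mu\big). \tag{4}
$$

### A.2 Temporal spectrum: Theorem 3.1

Let $m=1$. We may assume $\mu_k>0$, so that $k\le r$. Fix $0<\mu<\mu_k$.

By (1) and (2), $X_j+\mu I$ is bounded above by $VX_{j-1}^+V^\top$ plus a matrix of rank one. Interlacing gives
$$
\lambda_{i+1}(X_j)+\mu\le\lambda_i(VX_{j-1}^+V^\top)\le g^2\lambda_i(X_{j-1}^+).
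$$
Starting from $\lambda_k(X_n)>0$, induction on $l$ yields
$$
\lambda_{k-l}(X_{n-l})>\mu\sum_{a=1}^lg^{-2a},\qquad 0\le l<k.
$$
The matrix $Z$ dominates every $X_{n-l}$. Hence $(1-g^2)\lambda_{k-l}(Z)\ge\mu(g^{-2l}-1)$. Sum over $l$, use $Z\succeq0$, and substitute into (4):
$$
\mu\sum_{l=0}^{k-1}g^{-2l}\le c^2(1-\mu)+\mu .
$$
This says $\mu\le\beta_k(c,g)$. Let $\mu\uparrow\mu_k$.

For equality, take $S\propto\operatorname{diag}(1,c,\dots,c)$, let $V$ be $g$ times the shift, and let $v=e_1$. Both $P_n$ and $C_n$ are diagonal, with first entry one. For $2\le k\le r$,
$$
(P_n)_{kk}=c^2g^{2(k-1)},\qquad (C_n)_{kk}=c^2g^{2(k-1)}+\sum_{j=0}^{k-2}g^{2j}.
$$
Their ratio is $\beta_k(c,g)$. The remaining entries of $P_n$ vanish. $\square$

### A.3 Spatial spectrum: Theorem 3.3

Let the columns of $B$ be the leading $m$ orthonormal eigenvectors of $M_n$. Then $\sum_{i\le m}\lambda_i(M_n)=\sum_{k\le N}\mu_k$. The first $m$ terms are at most one. Taking $g=1$ and $k=m+j$ in (4) gives
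$$
\mu_{m+j}\le\frac{mc^2}{mc^2+j},
$$
which proves the bound.

For equality, let $V$ be the shift and $B=[e_1,\dots,e_m]$. Let $S$ be proportional to the diagonal matrix with $m$ ones followed by $N-m$ entries equal to $c$. For $n\ge N$, the matrices $P_n$ and $C_n$ are diagonal and agree in their first $m$ entries. At position $m+j$ their entries are $mc^2$ and $mc^2+j$. $\square$

### A.4 Conditioned normal carriers: Theorem 3.4

Put $D=\sum_{j<n}V^j(V^j)^\top$ and $K_j=D^{-1/2}V^j$. Since $V$ is normal, $D$ commutes with $V$ and $V^\top$, and
$$
\sum_jK_jK_j^\top=\sum_jK_j^\top K_j=I. \tag{5}
$$
For a unit $v$, let $u=S^{-1}v$. Direct substitution gives
$$
v^\top M_nv=\sum_j(K_ju)^\top G^{-1}(K_ju),\qquad G=\sum_iK_iAK_i^\top. \tag{6}
$$
By Cayley–Hamilton, the $K_j$ span a space of dimension at most $r$. Mixing them by an orthogonal $n\times n$ matrix preserves (5) and (6). We may therefore assume that there are only $r$ of them, some possibly zero.

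If $\sum_iK_i\eta_i=x$, Cauchy–Schwarz gives $x^\top G^{-1}x\le\sum_i\eta_i^\top A^{-1}\eta_i$. For $x=K_ju$ and any real $a$, (5) permits the choice
$$
\eta_{ij}=(1-a)\delta_{ij}u+aK_i^\top K_ju .
$$
Write $K_i^\top K_ju=\delta_{ij}u/r+w_{ij}$ and $\theta=1-1/r$. Then (5) implies
$$
\sum_jw_{jj}=0,\qquad \sum_{i,j}\|w_{ij}\|^2=\theta\|u\|^2\le\theta c^2,\qquad
\eta_{ij}=(1-a\theta)\delta_{ij}u+aw_{ij}.
$$
The cross terms cancel when we sum over $i,j$. Since $u^\top A^{-1}u=1$ and $A^{-1}\preceq I$,
$$
v^\top M_nv\le r(1-a\theta)^2+a^2\theta c^2 .
$$
The choice $a=r/(c^2+r-1)$ gives the stated bound.

For equality, choose $r$ distinct $n$th roots of unity closed under conjugation. If $r=n$, take them all. Otherwise take $e^{\pm2\pi ij/n}$ for $1\le j\le\lfloor r/2\rfloor$, and add $1$ if $r$ is odd.

Let $V$ be real orthogonal, with these eigenvalues on $\mathbb R^r$ and equal to the identity on its complement. Choose a real unit $v\in\mathbb R^r$ with squared projection $1/r$ on each complex eigenline of that block. Orthogonality of the roots gives
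$$
\sum_{j<n}V^jvv^\top(V^j)^\top=\frac nr\,\Pi,
$$
where $\Pi$ projects onto $\mathbb R^r$. With $S^{-1}=I+(c-1)vv^\top$, we obtain
$$
S^{-1}P_nS^{-\top}=\frac{nc^2}r\Pi,\qquad S^{-1}C_nS^{-\top}=nI+\frac{n(c^2-1)}r\Pi .
$$
Thus $\mu_1=\dots=\mu_r=c^2/(c^2+r-1)$. $\square$

### A.5 Universally hard inputs: Theorem 5.1

The case $k=1$ follows from $\mathcal I_n\preceq I$, so let $k\ge2$. Identify $y\in\mathbb R^n$ with the polynomial $\sum_{j<n}y_jz^j$. The Euclidean norm becomes the normalized $L^2$ norm on the unit circle, and $L_ny=y(W)v$. For a real polynomial $q$ of degree below $k$, write $q^\#(z)=z^{k-1}q(1/z)$.

*Choosing the input.* Let $p$ be a real unit polynomial of degree at most $n-k$. Choose real polynomials $q_1,\dots,q_k$ of degree below $k$ such that the $pq_i$ are orthonormal. On the circle, put
$$
\kappa_p(z)=\sum_i|q_i(z)|^2=\sum_{a,b=0}^{k-1}(G_p^{-1})_{ab}z^{a-b},
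$$
where $G_p$ is the Gram matrix of $p,zp,\dots,z^{k-1}p$. The second expression shows that $\kappa_p$ is independent of the choice of the $q_i$, strictly positive and continuous in $p$. Also $\kappa_{-p}=\kappa_p$ and $\kappa_p(\bar z)=\kappa_p(z)$.

Its Fejér–Riesz factor is given inside the disc by
$$
h_p(z)=\exp\Big(\frac1{4\pi}\int_0^{2\pi}\frac{e^{it}+z}{e^{it}-z}\ln\kappa_p(e^{it})\,dt\Big).
$$
Its coefficients are therefore real and continuous in $p$.

The map $p\mapsto p\,h_p^\#$ is continuous and odd, from the unit sphere of $\mathbb R^{n-k+1}$ to $\mathbb R^n$. Compose it with the projection onto $\mathcal Y^\perp$, which has dimension $n-k$. Borsuk–Ulam gives a $p$ with $ph_p^\#\in\mathcal Y$. Moreover,
$$
\|ph_p^\#\|^2=\sum_i\|pq_i\|^2=k.
$$
Set $y=ph_p^\#/\sqrt k$. No carrier was used in this choice.

*A polynomial identity.* Choose the $q_i$ again, now with $q_1=h_p^\#/\sqrt k$. Put $f_i=pq_i$, so that $f_1=y$. On the circle, $\sum_{i\ge2}|q_i|^2=(k-1)|q_1|^2$. Hence, as polynomials,
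$$
\sum_{i\ge2}q_iq_i^\#=(k-1)\,q_1q_1^\# .
$$
The polynomial $q_1^\#=h_p/\sqrt k$ has no zeros in the closed disc. So the functions $\psi_i=q_i^\#/\big((k-1)q_1^\#\big)$ have no poles there, and
$$
y=\sum_{i\ge2}f_i\psi_i,\qquad \sum_{i\ge2}|\psi_i|^2=\frac1{k-1}\quad\text{on the circle}. \tag{7}
$$

*Bounding the information.* Let $W\in\mathcal D_N(c,1)$ and $\|v\|=1$. Von Neumann's inequality gives
$$
\sum_{i\ge2}\|\psi_i(W)v\|^2\le\frac{c^2}{k-1}.
$$
For $\xi\in\mathbb R^N$, put $\gamma=\xi^\top y(W)v$. Apply Cauchy–Schwarz first to $y=f_1$ and then to (7):
$$
\gamma^2\le\|f_1(W)^\top\xi\|^2,\qquad
\frac{k-1}{c^2}\gamma^2\le\sum_{i\ge2}\|f_i(W)^\top\xi\|^2 .
$$
The $f_i$ are orthonormal in $\mathbb R^n$. Bessel's inequality therefore gives
$$
\Big(1+\frac{k-1}{c^2}\Big)\gamma^2\le\sum_{j<n}\|(W^j)^\top\xi\|^2=\xi^\top C_n\xi .
$$
Since $y^\top\mathcal I_ny=\sup_{\xi\ne0}\gamma^2/(\xi^\top C_n\xi)$, the bound follows.

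For sharpness, use the delay line of A.2 with $g=1$ and $N\ge k$. Its temporal Fisher matrix is diagonal, and its first $k$ entries are at least $\beta_k(c,1)$. $\square$

### A.6 Time-averaged memory: Theorem 6.1

Define $X_t$ and $Y_t$ as in A.1, with $B=v_t$ in $Y_t$, and let $V_t=S^{-1}W_tS$. Then $X_{t+1}=Y_t+V_tX_tV_t^\top$.

Let $k_t(\mu)$ be the number of positive eigenvalues of $X_t$. Apply (3) to the positive spectral projection of $X_{t+1}$:
$$
\operatorname{tr}X_{t+1}^+\le\operatorname{tr}X_t^++b-\mu\,k_{t+1}(\mu).
$$
Summation gives $n^{-1}\sum_{t=1}^nk_t(\mu)\le b/\mu$. Also $k_t\le N$ and $J_t=\int_0^1k_t(\mu)\,d\mu$. Therefore
$$
\frac1n\sum_{t=1}^nJ_t\le\int_0^1\min\Big(N,\,1+\frac{c^2(1-\mu)}\mu\Big)d\mu
=1+\int_0^{N-1}\frac{c^2\,dx}{c^2+x}.
$$

For sharpness, take $v_t=e_1$ and $S\propto\operatorname{diag}(1,c,\dots,c)$. Fix an integer $a\ge1$. Let $V_t$ be the shift when $a$ divides $t$, and the identity otherwise.

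Consider $t=qa+\tau$, with $q\ge N-1$ and $1\le\tau\le a$. The matrices $P_t$ and $C_t$ are diagonal, with first entry $\tau$. At position $j+1\ge2$ their entries are $ac^2$ and $ac^2+(j-1)a+\tau$. Thus
$$
J_t=1+\sum_{j=1}^{N-1}\frac{c^2}{c^2+j-1+\tau/a}.
$$
Averaging over $\tau$ gives a Riemann sum for the last integral above. Let $n\to\infty$ and then $a\to\infty$. $\square$

### A.7 Designated readout time: Theorem 6.2

Index the inputs by time. Let $R_t=W_{n-1}\cdots W_{t+1}$, with $R_{n-1}=I$, and put $R=[R_0,\dots,R_{n-1}]$. Then $\Pi=R^\top C_n^{-1}R$ projects onto $(\ker R)^\perp$. The map $Ue_t=e_t\otimes v_t$ is an isometry, and $\mathcal I_n=U^\top\Pi U$.

For $0\le t\le n-2$, define
$$
\gamma_t=e_t\otimes v_t-\frac1{n-1-t}\sum_{l=t+1}^{n-1}e_l\otimes W_l\cdots W_{t+1}v_t .
$$
Then $R\gamma_t=0$ and $\|\gamma_t\|^2\le1+1/(n-1-t)$. Let $\Gamma$ have these vectors as columns. Hadamard's inequality gives
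$$
\det(\Gamma^\top\Gamma)\le\prod_{j=1}^{n-1}(1+1/j)=n.
$$
The first $n-1$ rows of $\Lambda=U^\top\Gamma$ form a unit triangular matrix. Hence $\Gamma$ has full column rank and $\det(\Lambda^\top\Lambda)\ge1$.

The range of $\Gamma$ lies in $\ker R$, so
$$
I-\mathcal I_n\succeq\Lambda(\Gamma^\top\Gamma)^{-1}\Lambda^\top .
$$
Comparing the products of the largest $n-1$ eigenvalues gives $\prod_{k=2}^n(1-\mu_k)\ge1/n$. Since $\mu_k=0$ for $k>N$, the arithmetic–geometric mean inequality yields
$$
\sum_{k=2}^N(1-\mu_k)\ge(N-1)\,n^{-1/(N-1)}.
$$
Together with $\mu_1\le1$, this proves the bound.

For $n=a^{N-1}$, take $v_t=e_1$. Use the shift at times $t=n-a^j$, $0\le j\le N-2$, and the identity otherwise. Then $P_n$ and $C_n$ are diagonal, with first entry one. At position $j+1\ge2$ their entries are $a^j-a^{j-1}$ and $a^j$. Thus $J_n=N-(N-1)/a$. $\square$

### A.8 Nonlinear dynamics: Theorem 7.1

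All expectations are at zero input. The input $s_t$ is equivalent to shifting the mean of $z_t$ by $vs_t$. The score of $x_n$ in direction $y$ is therefore $\mathbb E[\sigma_y\mid x_n]$, where $\sigma_y=\sum_{j<n}y_jv^\top z_{n-1-j}$. Hence
$$
y^\top\mathcal I_n^Fy=\sup_f\frac{\big(\mathbb E[f(x_n)\sigma_y]\big)^2}{\operatorname{Var}f(x_n)}. \tag{8}
$$
The supremum is over nonconstant $f\in L^2(\pi)$. By density, smooth compactly supported $f$ suffice.

*A linear operator on vector fields.* Let $\mathcal H=L^2(\pi;\mathbb R^N)$, and regard $v$ as a constant unit field. The Markov operator $\mathsf Pf(x)=\mathbb Ef(F(x)+z)$ is a contraction on $L^2(\pi)$, by Jensen's inequality and invariance. Let it act componentwise on fields, and define
$$
Tu=\mathsf P(DF^\top u).
$$
Since $\mathsf P$ commutes with constant matrices, $T$ has norm at most $g$ for the Hilbert norm $\|u\|_S=\|S^\top u\|_{\mathcal H}$. This norm lies between $\|u\|_{\mathcal H}/c$ and $\|u\|_{\mathcal H}$.

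Fix a smooth compactly supported $f$ and put $u_j=\mathsf P\nabla(\mathsf P^jf)$. All gradients involved are bounded. The chain rule gives $\nabla\mathsf P^{j+1}f=DF^\top u_j$, so $u_j=T^ju_0$.

For $t=n-1-j$, the Markov property and Gaussian integration by parts give
$$
\mathbb E\big[f(x_n)z_t\mid x_0,z_0,\dots,z_{t-1}\big]=u_j(x_t).
$$
The variables $\zeta_j=u_j(x_t)^\top z_t$ are centred and mutually orthogonal. By stationarity, $\mathbb E\zeta_j^2=\mathbb E[f(x_n)\zeta_j]=\|u_j\|_{\mathcal H}^2$. Bessel's inequality and the last display give
$$
\operatorname{Var}f(x_n)\ge\sum_{j<n}\|T^ju_0\|_{\mathcal H}^2,\qquad
\mathbb E[f(x_n)\sigma_y]=\langle y(T)u_0,v\rangle_{\mathcal H}.
$$
It follows that
$$
y^\top\mathcal I_n^Fy\le\sup_{0\ne u\in\mathcal H}\frac{\langle y(T)u,v\rangle_{\mathcal H}^2}{\sum_{j<n}\|T^ju\|_{\mathcal H}^2}. \tag{9}
$$

*Reduction to finite dimension.* Unless it is zero, the supremum in (9) is attained at
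$$
w_y=\Big(\sum_{j<n}(T^*)^jT^j\Big)^{-1}y(T^*)v,
$$
which is linear in $y$. Let $\mathcal H_0$ be the span of $v$ and all $T^jw_y$ with $j<n$. Its dimension $N'$ is at most $n^2+1$.

Let $T_0$ be the compression of $T$ to $\mathcal H_0$, using the projection that is orthogonal for $\|\cdot\|_S$. It has norm at most $g$ in that norm, and $T_0^jw_y=T^jw_y$ for $j<n$.

Write $T_0$ in an $\mathcal H$-orthonormal basis. The comparison between the two norms shows that $W'=T_0^\top$ belongs to $\mathcal D_{N'}(c,g)$. Take $v'=v$. Testing the variational formula for $y^\top\mathcal I_n(W',v')y$ at $w_y$ shows that this quantity is at least the right side of (9). Hence $\mathcal I_n^F\preceq\mathcal I_n(W',v')$, and Theorems 3.1 and 5.1 apply.

Finally, restrict (8) to linear combinations of the $d$ features. This gives $L^\top\Sigma^{-1}L\preceq\mathcal I_n^F$. The left side has rank at most $\min(n,d)$, so summing the eigenvalue bounds proves the trace bound. $\square$
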